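# Egalitarian Welfare under Enemies Aversion: A Tight Logarithmic Threshold in the Number of Friends

Claude

*Autonomous unpublished manuscript*

## Abstract

Under *Enemies Aversion* (EA), maximizing the egalitarian welfare of a Friends and Enemies Game means partitioning the graph of mutual friendships into cliques so that the smallest clique is as large as possible. Elkind, Flammini and Varricchio solved the problem on triangle-free graphs and gave an $(n-1)$-approximation for $n$ agents. Their guarantee becomes $\Delta$ when every agent has at most $\Delta$ friends. We determine how far it can be improved. For every sufficiently large constant $\Delta$, approximating the optimum within $\ln\Delta-O(\ln\ln\Delta)$ is NP-hard, even if friendship is symmetric. Conversely, for every fixed $\Delta$, a deterministic polynomial-time algorithm achieves ratio $(1+o(1))\ln\Delta$, where $o(1)$ vanishes as $\Delta$ grows. The same threshold holds when $\Delta$ bounds the size of a clique of mutual friends. For unrestricted EA instances, we improve the ratio $n-1$ to $O(n(\log\log n)^2/\log^3 n)$.

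## 1 Introduction

Hedonic games [7] model the division of a population into coalitions when each agent cares only about who is with her. In *Friends and Enemies Games* [6], an agent regards each of the others as a friend or an enemy. Under *Enemies Aversion* (EA), she first avoids enemies and then seeks friends. Under *Friends Appreciation*, the priorities are reversed.

Elkind, Flammini and Varricchio [9] began the study of *egalitarian welfare*, the utility of the worst-off agent, in these games. For EA they proved three results. The optimum is hard to approximate within $O(n^{1-\epsilon})$, it can be approximated within $n-1$, and it can be computed exactly if the graph of mutual friendships has no triangle.

The first two results nearly match, but the hard instances contain agents who are friends with half of the population. Suppose instead that every agent has at most $\Delta$ friends, or that every clique of mutual friends has at most $\omega$ members. The hardness result then says nothing. The algorithm of [9] forms only pairs and triples, and its guarantee is $\Delta$ or $\omega-1$, respectively. This is optimal for $\omega=2$, which is the triangle-free case. We ask what the best guarantee is as these parameters grow.

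### 1.1 Our Contribution

We determine the answer up to lower-order terms.

- **Lower bound (Theorem 1).** For every sufficiently large constant $\Delta$, it is NP-hard to approximate the optimum within $\ln\Delta-O(\ln\ln\Delta)$ on symmetric EA instances with at most $\Delta$ friends per agent. The same bound holds for minimum clique partition in graphs of maximum degree at most $\Delta$.
- **Matching algorithm (Theorem 3).** For every fixed $\omega\ge3$, there is a deterministic polynomial-time algorithm with ratio $\ln\omega+O(\sqrt{\ln\omega\,\ln\ln\omega})$ on EA instances whose cliques have size at most $\omega$. The degree of the polynomial depends on $\omega$.
- **Unrestricted instances (Theorem 4).** For EA, the ratio $n-1$ can be reduced to $O(n(\log\log n)^2/\log^3n)$.

The algorithm of Theorem 3 rests on a combinatorial result (Theorem 2). If a family of $s$-element sets has a fractional perfect matching, then its ground set can be partitioned into subsets of its members so that *every* part has size at least $(1-o(1))s/\ln s$, as $s\to\infty$. The classical bound for set cover gives this only for the average part.

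### 1.2 Related Work

Aziz et al. [2] proved that maximizing egalitarian welfare is strongly NP-hard in additively separable hedonic games. For EA, the closest work is [9], and we know of no later improvement on its bounds. Utilitarian welfare under EA is studied in [4, 14]. Pagano and Schlenga [23] approximate the Nash welfare within $n-1$, and within $s-1$ if coalitions may have at most $s$ members. They use the same packing algorithm [18] as [9].

For set cover with sets of size at most $s$, the greedy algorithm has ratio $1+\ln s$ [21]. Trevisan [26], refining Feige's reduction [11], proved hardness within $\ln s-O(\ln\ln s)$. This does not transfer directly to graphs: joining the elements that share a set creates cliques that lie in no set.

Our reduction starts from Feige's construction, with parameters of the order used by Trevisan. We then remove all unintended cliques without losing the leading constant. The tools for this step have precedents. Guruswami and Lee [15] use random sparse blow-ups to avoid unintended subgraphs, and exchanging edges to eliminate short cycles goes back to Erdős and Sachs [10]. Kumar et al. [20] proved logarithmic hardness, under a stronger complexity assumption, for sets that pairwise share at most one element. For line graphs, the link between clique partitions and covers is well known; see [5].

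Our algorithm uses the Lovász Local Lemma, which Srinivasan [25] applied to covering programs and Feige [13] used to sparsify fractional max-min allocations. We borrow from Harvey [17] the idea of grouping the coefficients of a constraint by magnitude, with one bad event per group.

## 2 Model and Preliminaries

We write $[k]=\{1,\dots,k\}$.

### 2.1 Enemies Aversion Games

An instance has a set $\mathcal N$ of $n$ agents. Each agent $i$ divides the others into friends $F_i$ and enemies $E_i$. Her utility for a coalition $C\ni i$ is
$$u_i(C)=|C\cap F_i|-n\,|C\cap E_i|.$$
The *strong friendship graph* $G^{sf}$ joins two agents if each is a friend of the other. An instance is *symmetric* if all friendships are mutual. Every undirected graph thus defines a symmetric instance.

### 2.2 Egalitarian Welfare and Approximation

For a partition $\pi$ of $\mathcal N$, let $\mathsf{ESW}(\pi)$ be the least utility of an agent in her coalition. The problem of maximizing it is called maxESW, and its optimal value is $\mathsf{opt}$. A *$\rho$-approximation* returns a partition with $\mathsf{ESW}(\pi)\ge\mathsf{opt}/\rho$.

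We use two facts from [9]. The second relies on the algorithm of Hell and Kirkpatrick [18].

**Lemma 1** ([9, Lemma 1]). *We have $\mathsf{ESW}(\pi)\ge0$ if and only if all coalitions of $\pi$ are cliques of $G^{sf}$. In that case, $\mathsf{ESW}(\pi)=\min_{C\in\pi}|C|-1$.*

**Lemma 2** ([9, Theorem 2]). *There is a polynomial-time algorithm, which we call* Packing*, that returns an optimal partition if $\mathsf{opt}=0$, and a partition of welfare at least $1$ otherwise.*

The problem minPC asks for a partition of a graph into as few cliques as possible. A good solution to minPC can be useless for maxESW.

**Example 1.** Split a clique $X$ into sets $X_1,\dots,X_q$ of size $s-1$. For each $j$, add an agent $z_j$ adjacent exactly to $X_j$. The $q$ coalitions $X_j\cup\{z_j\}$ are optimal for both problems and have welfare $s-1$. The partition $\{X,\{z_1\},\dots,\{z_q\}\}$ has only one more clique, but its welfare is $0$.

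## 3 Hardness of Approximation

**Theorem 1.** *There is a constant $c_0$ such that, for every sufficiently large constant $\Delta$, it is NP-hard to approximate maxESW under EA within $\ln\Delta-c_0\ln\ln\Delta$. This holds even for symmetric instances in which every agent has at most $\Delta$ friends. The same bound holds for minPC on graphs of maximum degree at most $\Delta$.*

We derive the theorem from the following gap result.

**Proposition 1.** *There is a constant $c_1$ with the following property. For every integer $c\ge2$ there is an integer $s$ such that, given an $n$-vertex graph $G$ of maximum degree at most $e^cc^{c_1}$, it is NP-hard to distinguish between two cases:*

- *(yes) $G$ can be partitioned into cliques of size $s$;*
- *(no) every partition of $G$ into cliques has more than $cn/s$ parts.*

*Proof of Theorem 1.* Take $c=\lfloor\ln\Delta-c_1\ln\ln\Delta\rfloor$, so that $e^cc^{c_1}\le\Delta$. In the yes case, $\mathsf{opt}\ge s-1$. In the no case, every clique partition has a part of size less than $s/c$. Lemma 1 then gives $\mathsf{opt}<s/c-1\le(s-1)/c$. Hence a $c$-approximation for maxESW separates the two cases, and so does a $c$-approximation for minPC. Set $c_0=c_1+1$. ∎

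To prove Proposition 1, we reduce from the following problem.

> **Label Cover, with parameter $k$.**
>
> *Input:* A bipartite graph with sides $U$ and $W$, in which the vertices of $U$ have degree $a=3^k$ and those of $W$ have degree $b=5^k$. Every edge $uw$ carries a surjection $p_{uw}:[L]\to[R]$, where $L=7^k$ and $R=2^k$.
>
> *Task:* Choose labels $\varphi(u)\in[L]$ and $\varphi(w)\in[R]$ so as to satisfy as many edges as possible. An edge $uw$ is satisfied if $p_{uw}(\varphi(u))=\varphi(w)$.

There is a constant $\gamma>0$ such that, for every fixed $k$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a $2^{-\gamma k}$ fraction can be. This is the PCP theorem [1] combined with parallel repetition [24], in the regular form given in [11].

### 3.1 The Construction

Fix $c\ge2$. Let $k$ be the least integer with $2^{-\gamma k}\le\delta:=(c+2)^{-6}$. Then $a$, $b$ and $L$ are all $c^{O(1)}$. Define
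$$\tau=e^{-c-2},\qquad t=\lceil 8L/\tau\rceil,\qquad s=at,\qquad f=bL,\qquad M=b^{R-1}(fs)^{10}.$$
These numbers depend only on $c$, and $fs\le e^cc^{c_1}$ for an absolute constant $c_1$. Let $N(\cdot)$ denote neighborhoods in the Label Cover graph.

**Agents.** For each $w\in W$ we create a *block* $B_w$ of agents. For every function $x:[R]\to N(w)$, the block contains $t(fs)^{10}$ agents with *pattern* $x$. Thus $|B_w|=btM$. Since $|W|b=|U|a$, the number of agents is $n=|U|sM$.

**Groups.** A *type* is a pair $(u,\alpha)\in U\times[L]$. For $u\in N(w)$, let $S_{w,u,\alpha}$ consist of the agents of $B_w$ whose pattern satisfies
$$x(p_{uw}(\alpha))=u.$$
We say that these agents *belong to* the type $(u,\alpha)$. Note that $|S_{w,u,\alpha}|=tM$. Each agent belongs to at most $f$ types. She belongs to at least one, because the maps $p_{uw}$ are surjective.

A *splitting* of $B_w$ divides each set $S_{w,u,\alpha}$ into $M$ pieces of size $t$, numbered $1,\dots,M$. Once all blocks are split, the *group* $(u,\alpha,i)$ is the union, over $w\in N(u)$, of the $i$-th pieces of the sets $S_{w,u,\alpha}$. Every group has $s$ members. The $M$ groups of a type partition the $sM$ agents who belong to that type.

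Agents will be friends when they share a group. We must choose the splittings so that covering the agents by groups is expensive in the no case, and so that every clique lies in a group.

**Sound splittings.** A *selection* is a set of triples $(u,\alpha,i)$, which we read as a set of groups. Given a selection, let $y_{u\alpha}$ be the fraction of the $M$ groups of type $(u,\alpha)$ that it contains. Put
$$\mu_w=\prod_{r\in[R]}\Bigg(\frac1b\sum_{u\in N(w)}\ \prod_{\alpha\in p_{uw}^{-1}(r)}(1-y_{u\alpha})\Bigg).\tag{1}$$
A splitting of $B_w$ is *sound* if every selection with $\mu_w\ge\tau$ leaves at least $\tau|B_w|/2$ agents of $B_w$ uncovered.

**Lemma 3.** *A uniformly random splitting of $B_w$ is sound with probability at least $1/2$.*

*Proof.* Fix a selection with $\mu_w\ge\tau$, and let $Z$ count the uncovered agents of $B_w$. The sets $S_{w,u,\alpha}$ are split independently. So an agent with pattern $x$ is uncovered with probability
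$$\prod_{r\in[R]}\ \prod_{\alpha\in p_{x(r)w}^{-1}(r)}(1-y_{x(r)\alpha}).$$
Averaging over $x$ gives $\mathbb E Z=\mu_w|B_w|$.

We use three standard facts about negative association [19]. The membership indicators of a uniformly random subset of prescribed size are negatively associated. The property is preserved by taking unions of independent families. It is also preserved by applying nondecreasing functions to disjoint sets of variables.

For each type, the agents of $S_{w,u,\alpha}$ outside the selected pieces form a uniformly random subset of prescribed size. The indicator that an agent is uncovered is the product of her indicators for these subsets. Hence $Z$ is a sum of negatively associated $0/1$ variables, and the Chernoff bound applies to it [8]:
$$\Pr[Z<\tau|B_w|/2]\le e^{-\mathbb EZ/8}\le e^{-\tau btM/8}\le e^{-bLM}.$$
Only $bLM$ groups meet $B_w$, so there are $2^{bLM}$ relevant selections. By the union bound, the splitting fails to be sound with probability at most $(2/e)^{bLM}\le1/2$. ∎

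### 3.2 Removing Unintended Cliques

The *incidence graph* is the bipartite graph that joins each agent to the groups containing her. A cycle in it is *short* if it has length $4$ or $6$.

**Lemma 4.** *In deterministic polynomial time, one can choose sound splittings of all blocks whose incidence graph has at most $16f^3s^2n/M$ short cycles.*

*Proof.* First split all blocks independently and uniformly. A cycle of length $2h$, with $h\in\{2,3\}$, consists of distinct agents $z_1,\dots,z_h$ and distinct groups $g_1,\dots,g_h$ with $z_j,z_{j+1}\in g_j$, where indices are cyclic. Any two of these groups share an agent, so their types are distinct.

There are at most $nf(sMf)^{h-1}$ ways to choose the agents and the types. Two distinct agents who belong to a type fall into the same group of that type with probability at most $1/M$. Indeed, the probability is $(t-1)/(tM-1)$ if they are in the same block, and $1/M$ otherwise. These events are independent for distinct types. The expected number of short cycles is therefore at most
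$$\sum_{h=2}^3 nf(sMf)^{h-1}M^{-h}\le 2f^3s^2n/M.$$

Now draw the splitting of each block uniformly from its sound splittings. A potential cycle involves at most three blocks, so by Lemma 3 its probability grows by a factor of at most $8$.

Blocks have constant size, so their sound splittings can be listed by exhaustive search. For the same reason, the conditional expectation of the number of short cycles can be computed in polynomial time when some blocks have been fixed. Fixing the blocks one at a time, without increasing this expectation, proves the lemma. ∎

We remove the remaining short cycles by exchanges. Suppose that a short cycle uses the edge between an agent $z$ and a group $g$. The incidence graph has maximum degree at most $fs$, so fewer than $(fs)^{10}\le M$ vertices lie within distance $9$ of $g$. Hence some group $g'$ of the same type as $g$ is at distance at least $10$ from $g$. Pick $z'\in g'$, move $z$ from $g$ to $g'$, and move $z'$ from $g'$ to $g$.

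This destroys the chosen cycle. We check that it creates no short cycle. Before the exchange, the sets $\{z,g\}$ and $\{z',g'\}$ were at distance at least $8$.

- If a short cycle used exactly one new edge, its other edges would form an old path of length at most $5$ between these sets. This is impossible.
- If it used both new edges, its other edges would form two old paths of total length at most $4$. By the distance bound, these paths would join $z$ to $g$ and $z'$ to $g'$. The edges $zg$ and $z'g'$ have been removed and the graph is bipartite, so each path would have length at least $3$. This is impossible too.

An exchange preserves all degrees, and the groups of each type still partition the same set of agents. We repeat until no short cycle remains. The number of agents who are ever moved is at most
$$32f^3s^2n/M<n/s^2.\tag{2}$$

Let $G$ be the graph in which two agents are adjacent if they share one of the final groups. Its maximum degree is less than $fs\le e^cc^{c_1}$.

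**Lemma 5.** *Every clique of $G$ is contained in a group.*

*Proof.* Every agent lies in a group, so consider a clique with two distinct members $z_1,z_2$. They share a group $g$. Suppose that a member $z_3$ of the clique lies outside $g$. Then there are groups $g'\supseteq\{z_1,z_3\}$ and $g''\supseteq\{z_2,z_3\}$, both different from $g$. If $g'=g''$, the incidence graph has a $4$-cycle. Otherwise it has a $6$-cycle. ∎

### 3.3 Correctness of the Reduction

*Proof of Proposition 1.* Suppose first that a labeling $\varphi$ satisfies all edges. An agent of $B_w$ with pattern $x$ belongs to the type $(u,\varphi(u))$ exactly when $u=x(\varphi(w))$. So every agent belongs to exactly one of these types, and their groups partition $G$ into cliques of size $s$.

Now suppose that no labeling satisfies more than a $\delta$ fraction of the edges. By Lemma 5, it suffices to show that every selection of at most $cn/s=c|U|M$ groups leaves an agent uncovered. Fix such a selection and define
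$$Y_u=\sum_{\alpha\in[L]}y_{u\alpha},\qquad Y_{uw}(r)=\sum_{\alpha\in p_{uw}^{-1}(r)}y_{u\alpha},\qquad q_{wr}=\frac1b\sum_{u\in N(w)}\min\{1,Y_{uw}(r)\}.$$
By (1), we have $\mu_w\ge\prod_r(1-q_{wr})$. In what follows, expectations are taken over a uniformly random edge $uw$. Its endpoints are uniform in $U$ and in $W$, by regularity.

The size of the selection gives $\mathbb E\,Y_u\le c$, and hence $\mathbb E\sum_rq_{wr}\le c$. By Markov's inequality, at least a $1/(c+1)$ fraction of the vertices $w$ satisfy
$$\sum_rq_{wr}\le c+1.\tag{3}$$

Next, label each $w$ with a value $r_w$ that maximizes $q_{wr}$. Label each $u$ with $\alpha$ with probability $y_{u\alpha}/Y_u$. If $Y_u=0$, label $u$ arbitrarily and read the quotient below as $0$. Since no labeling satisfies more than a $\delta$ fraction of the edges,
$$\mathbb E\big[Y_{uw}(r_w)/Y_u\big]\le\delta.$$
The inequality $\min\{1,y\}\le\sqrt y$ and Cauchy–Schwarz now give
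$$\mathbb E\,q_{wr_w}\le\mathbb E\sqrt{Y_{uw}(r_w)}\le\sqrt{\mathbb E\big[Y_{uw}(r_w)/Y_u\big]\cdot\mathbb E\,Y_u}\le\sqrt{\delta c}.$$
Thus the fraction of vertices $w$ with $q_{wr_w}>1/(c+2)$ is at most
$$(c+2)\sqrt{\delta c}=\frac{\sqrt c}{(c+2)^2}\le\frac1{2(c+1)}.$$

It follows that at least a $1/(2(c+1))$ fraction of the vertices $w$ satisfy both (3) and $\max_rq_{wr}\le1/(c+2)$. For each of them, the inequality $1-q\ge e^{-q/(1-q)}$ yields
$$\mu_w\ge\exp\Big(-\frac{c+2}{c+1}\sum_rq_{wr}\Big)\ge e^{-c-2}=\tau.$$
The splittings are sound. So before the exchanges, the selection left at least
$$\frac{\tau n}{4(c+1)}\ge\frac{2n}{s^2}$$
agents uncovered, where we used $\tau\ge8/s$ and $c+1\le s$. By (2), one of these agents was never moved, and she is still uncovered. ∎

## 4 Logarithmic Approximation in Polynomial Time

Let $\mathcal C$ be a family of $s$-element subsets of $\mathcal N$. A *fractional perfect matching* of $\mathcal C$ consists of weights $x_C\ge0$ with $\sum_{C\ni v}x_C=1$ for every $v\in\mathcal N$.

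**Theorem 2.** *There are constants $s_0$ and $c_2$ such that the following holds for every $s\ge s_0$, with*
$$\lambda(s)=\ln s+c_2\sqrt{\ln s\,\ln\ln s}.$$
*If a family $\mathcal C$ of $s$-element subsets of $\mathcal N$ has a fractional perfect matching, then $\mathcal N$ can be partitioned into parts of size at least $\lfloor s/\lambda(s)\rfloor$, each contained in a member of $\mathcal C$. For fixed $s$, such a partition can be found in deterministic polynomial time.*

### 4.1 From Covers to Partitions

For a multiset $\mathcal F$ of sets, let $\deg_{\mathcal F}(v)$ be the number of its members that contain $v$. It suffices to find a cover in which the *average* degree on each member is small.

**Lemma 6.** *Let $\mathcal F$ be a multiset of $s$-element subsets of $\mathcal N$ that covers $\mathcal N$. Suppose that*
$$\frac1s\sum_{v\in C}\deg_{\mathcal F}(v)\le\lambda\qquad\text{for all }C\in\mathcal F.$$
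*Then one can compute in polynomial time a partition of $\mathcal N$ into parts of size at least $\lfloor s/\lambda\rfloor$, each contained in a member of $\mathcal F$.*

*Proof.* By Cauchy–Schwarz, $\sum_{v\in C}1/\deg_{\mathcal F}(v)\ge s/\lambda$ for each $C\in\mathcal F$. So every submultiset $\mathcal F'$ satisfies
$$\Big|\bigcup\mathcal F'\Big|\ge\sum_{C\in\mathcal F'}\sum_{v\in C}\frac1{\deg_{\mathcal F}(v)}\ge|\mathcal F'|\,\frac s\lambda.$$
By Hall's theorem, we can give each member $\lfloor s/\lambda\rfloor$ of its own elements so that no element is given twice. A bipartite matching algorithm finds such an assignment. Give each remaining element to any member that contains it. ∎

We use the Local Lemma in the following form. Each event $A$ is determined by a nonempty set $\mathrm{vbl}(A)$ of independent $0/1$ variables.

**Lemma 7.** *Let $0<\eta\le1/2$. Suppose that the events of a finite family have weights $\xi(A)>0$ such that:*

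1. *for each variable, the events that involve it have total weight at most $\eta$;*
2. *$\Pr[A]\le\frac12\,\xi(A)\exp(-2\eta\,|\mathrm{vbl}(A)|)$ for each event $A$.*

*Then some assignment avoids all the events. It can be found in deterministic polynomial time if the probabilities of the variables are fixed rationals, and both the number of variables per event and the number of events per variable are bounded by constants.*

*Proof.* Let $\Gamma(A)$ be the set of other events that share a variable with $A$. All weights are at most $1/2$, so
$$\prod_{B\in\Gamma(A)}(1-\xi(B))\ge\exp\Big(-2\sum_{B\in\Gamma(A)}\xi(B)\Big)\ge\exp(-2\eta\,|\mathrm{vbl}(A)|).$$
Hence $\Pr[A]\le\frac12\xi(A)\prod_{B\in\Gamma(A)}(1-\xi(B))$. This is the condition of the Local Lemma, with constant slack. Moser and Tardos [22, Theorem 1.4] give a deterministic polynomial-time algorithm under this condition, provided that $|\Gamma(A)|$ is bounded and conditional probabilities of the events can be computed efficiently. Here they can be computed by enumeration. ∎

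### 4.2 Rounding a Fractional Perfect Matching

*Proof of Theorem 2.* Write $\ell=\ln s$ and $d=\lceil\ell^4\rceil$. Throughout, $s$ exceeds a suitable absolute constant. We compute a fractional perfect matching $x$ by linear programming and round it in three stages. The first two make all degrees close to $d$. The third selects a cover to which Lemma 6 applies.

**Stage 1: degrees close to $s^2$.** The Beck–Fiala theorem [3] concerns a $0/1$ matrix with at most $s$ ones per column. It states that the entries of any vector can be rounded up or down to integers, in polynomial time, so that the product with each row changes by at most $s$. Apply it to the incidence matrix of $\mathcal C$ and the vector $s^2x$. We obtain a multiset $\mathcal H_1$ of members of $\mathcal C$ in which all degrees lie in $[s^2-s,\,s^2+s]$.

**Stage 2: degrees close to $d$.** Keep each member of $\mathcal H_1$ independently with probability $d/s^2$. For each $v$, the bad event is that its new degree differs from $d$ by more than $d/\ell$.

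The expected degree lies within $d/s$ of $d$. So the bad event requires a relative deviation of at least $1/(2\ell)$ from a mean of at least $d/2$. By the Chernoff bound, its probability is at most $2e^{-\ell^2/24}$.

Give each event weight $s^{-3}$, and take $\eta=s^{-2}$. Each variable occurs in $s$ events, and each event involves at most $2s^2$ variables. Since $2e^{-\ell^2/24}\le\frac12s^{-3}e^{-4}$, Lemma 7 applies. It yields a multiset $\mathcal H$ with
$$d(1-1/\ell)\le\deg_{\mathcal H}(v)\le d(1+1/\ell)\qquad\text{for all }v.\tag{4}$$

**Stage 3: the cover.** Set
$$D=\lceil\ell+6\ln\ell\rceil,\qquad \eta=\frac1{d\ell},\qquad \epsilon=\sqrt{\frac{\ln\ell}{\ell}}.$$
Include each $C\in\mathcal H$ in $\mathcal F$ independently with probability $D/d$, and let $X_C$ indicate its inclusion. There are two kinds of bad events.

*Uncovered elements.* Let $A_v$ be the event that $\deg_{\mathcal F}(v)=0$, and give it weight $\eta/(2s)$. It involves at most $2d$ variables. By (4),
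$$\Pr[A_v]\le e^{-D(1-1/\ell)}\le\frac{e^2}{s\,\ell^6}\le\frac12\cdot\frac{\eta}{2s}\cdot e^{-4\eta d}.$$
The last inequality holds because $1/\eta=O(\ell^5)$ and $\eta d=1/\ell$. Thus condition 2 of Lemma 7 holds for $A_v$. Each variable occurs in $s$ of these events, whose total weight is $\eta/2$.

*Overloaded sets.* For $C,C'\in\mathcal H$, possibly equal, let $\theta(C,C')=|C\cap C'|/s$. The quantity to be bounded in Lemma 6 is
$$\frac1s\sum_{v\in C}\deg_{\mathcal F}(v)=\sum_{C'\in\mathcal H}\theta(C,C')X_{C'}.\tag{5}$$
By (4), its coefficients satisfy
$$\sum_{C'\in\mathcal H}\theta(C,C')\le d(1+1/\ell)\le2d.\tag{6}$$

The sum (5) may involve about $sd$ variables, which is too many for a single bad event. We therefore split it by the size of the coefficients. For $0\le j\le J:=\lfloor\log_2s\rfloor$, let
$$\mathcal L_j(C)=\{C'\in\mathcal H: 2^{-j-1}<\theta(C,C')\le2^{-j}\},\qquad Z_{C,j}=\sum_{C'\in\mathcal L_j(C)}\theta(C,C')X_{C'}.$$
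Every nonzero coefficient is at least $1/s$, so (5) equals $\sum_jZ_{C,j}$. By (6), we have $|\mathcal L_j(C)|\le2^{j+2}d$.

For each nonempty $\mathcal L_j(C)$, let $A_{C,j}$ be the event that
$$Z_{C,j}>(1+\epsilon)\,\mathbb EZ_{C,j}+T_j,\qquad\text{where}\quad T_j=\frac1\epsilon\Big(2^{-j}\ln\big(2^{2j+5}d^2\ell\big)+\frac8\ell\Big).$$
Give this event weight $\xi_j=\eta/(2^{2j+4}d)$.

Since $\theta$ is symmetric, a variable $X_{C'}$ occurs in $A_{C,j}$ only if $C\in\mathcal L_j(C')$. So the events of this kind that involve $X_{C'}$ have total weight at most
$$\sum_{j\ge0}2^{j+2}d\,\xi_j=\eta\sum_{j\ge0}2^{-j-2}=\eta/2.$$
Together with the bound for the events $A_v$, this proves condition 1.

For condition 2, note that $Z=2^jZ_{C,j}$ is a sum of independent variables with values in $[0,1]$. Hence
$$\mathbb E\,e^{\epsilon Z}\le e^{(e^\epsilon-1)\mathbb EZ}\le e^{\epsilon(1+\epsilon)\mathbb EZ}.$$
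Markov's inequality gives
$$\Pr[A_{C,j}]\le e^{-\epsilon2^jT_j}=\frac{e^{-2^{j+3}/\ell}}{2^{2j+5}d^2\ell}=\frac12\,\xi_j\exp\big(-2\eta\cdot2^{j+2}d\big).$$
As $A_{C,j}$ involves at most $2^{j+2}d$ variables, condition 2 holds.

Lemma 7 now provides a multiset $\mathcal F$ that avoids all bad events, and in particular covers $\mathcal N$. Since $\ln d=O(\ln\ell)$ and $J=O(\ell)$, we have $\sum_{j\le J}T_j=O(\ln\ell/\epsilon)$. By (6), the sum (5) is therefore at most
$$(1+\epsilon)(1+1/\ell)D+O(\ln\ell/\epsilon)=\ell+O\big(\sqrt{\ell\ln\ell}\big)$$
for every $C$. Lemma 6 gives the required partition.

Finally, for fixed $s$, all the numerical parameters are constants. So are the bounds on the number of variables per event and of events per variable. Every stage thus runs in deterministic polynomial time. ∎

### 4.3 The Algorithm

**Theorem 3.** *For every fixed $\omega\ge3$, there is a deterministic polynomial-time algorithm that approximates maxESW within $\ln\omega+O(\sqrt{\ln\omega\,\ln\ln\omega})$ on all EA instances in which $G^{sf}$ has no clique of size greater than $\omega$.*

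*Proof.* By linear programming, find the largest $s\le\omega$ for which the $s$-cliques of $G^{sf}$ have a fractional perfect matching.

We claim that $s\ge\sigma:=\mathsf{opt}+1$. Each coalition $Q$ of an optimal partition is a clique with at least $\sigma$ members. Give every $\sigma$-element subset of $Q$ weight $1/\binom{|Q|-1}{\sigma-1}$. These weights form a fractional perfect matching, which proves the claim.

Increase $s_0$, if necessary, so that $s\ge4\lambda(s)$ for all $s\ge s_0$. If $s<s_0$, run Packing, whose ratio is then at most the constant $s_0$. Otherwise, apply Theorem 2 to the $s$-cliques. The resulting parts are cliques, so the welfare is at least $s/\lambda(s)-2$. The ratio is at most
$$\frac{s-1}{s/\lambda(s)-2}\le\lambda(s)\Big(1+\frac{4\lambda(s)}s\Big)\le\lambda(\omega)+O(1).\qquad∎$$

If every agent has at most $\Delta$ friends, then every clique has at most $\Delta+1$ members. Theorems 1 and 3 therefore apply to both parameters.

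**Corollary 1.** *Assume $\mathsf P\ne\mathsf{NP}$. For EA instances with at most $\Delta$ friends per agent, where $\Delta$ is a constant, the best ratio achievable for maxESW in polynomial time is $(1+o(1))\ln\Delta$ as $\Delta\to\infty$. For instances with cliques of size at most a constant $\omega$, it is $(1+o(1))\ln\omega$ as $\omega\to\infty$. Both statements also hold within the symmetric instances.*

## 5 Sublinear Approximation for General Instances

Lemma 6 also improves the ratio of [9] when the instance is unrestricted.

**Theorem 4.** *Under EA, maxESW can be approximated within $O(n(\log\log n)^2/\log^3n)$ in polynomial time.*

*Proof.* We may assume that $n$ is large. Feige [12] approximates the maximum clique of an $m$-vertex graph within $O(m(\log\log m)^2/\log^3m)$ in polynomial time. So there is a value $h=\Theta(\log^3n/(\log\log n)^2)$, with $h\le\sqrt n$, that has the following property. If a graph has $m$ vertices, where $\sqrt n\le m\le n$, and contains a clique of size $q$, then Feige's algorithm finds a clique of size at least $hq/m$.

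Let $\sigma=\mathsf{opt}+1$ and $k=\lfloor\sigma h/(2n)\rfloor$. If $k<4$, then $\sigma<8n/h$, and Packing has ratio at most $8n/h$. Suppose that $k\ge4$, so that $\sigma\ge8n/h$. We cover the agents by $k$-cliques in two stages.

**Stage 1.** Let $m$ be the number of uncovered agents, and repeat the following while $m\ge\sqrt n$. An optimal partition has at most $n/\sigma$ coalitions, so the uncovered agents contain a clique of size at least $m\sigma/n$. Feige's algorithm finds a clique of size at least $h\sigma/n\ge k$ among them. Add a $k$-element subset of this clique to the cover.

**Stage 2.** While some agent $v$ is uncovered, consider the graph induced by $v$ and those of her neighbors not yet used *in this stage*. This stage uses at most $k\sqrt n\le\sigma/2$ agents in total. So the graph contains at least $\sigma/2\ge\sqrt n$ members of $v$'s optimal coalition. Feige's algorithm finds in it a clique of size at least $h\sigma/(2n)\ge k$. Since $v$ is adjacent to all other vertices of this graph, we obtain a $k$-clique containing $v$. Add it to the cover.

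The cliques chosen within each stage are disjoint, so every agent is covered once or twice. Lemma 6 with $\lambda=2$ gives a clique partition of welfare at least
$$\lfloor k/2\rfloor-1\ge k/5\ge\sigma h/(20n).$$
The algorithm does not know $k$. It tries every value, discards the runs that fail, and returns the best partition found, including the one from Packing. Its ratio is at most $20n/h$. ∎

The reduction in [9, Theorem 1] turns a $\rho(n)$-approximation for maxESW into an $O(\rho(2n))$-approximation for minPC, which is graph coloring in the complement graph. Hence any asymptotic improvement of Theorem 4 would also improve on Halldórsson's ratio $O(n(\log\log n)^2/\log^3n)$ for coloring [16].

## 6 Conclusions and Future Work

Under Enemies Aversion with a constant bound $\Delta$ on the number of friends, the approximation threshold of egalitarian welfare is $(1+o(1))\ln\Delta$, unless $\mathsf P=\mathsf{NP}$. The linear guarantee obtained from pairs and triples can thus be improved exponentially, and no further. To first order, making every coalition large is exactly as hard as making the number of coalitions small.

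The second-order term remains open. Our lower bound is $\ln\Delta-O(\ln\ln\Delta)$, while our upper bound is $\ln\Delta+O(\sqrt{\ln\Delta\,\ln\ln\Delta})$. It would be interesting to know whether protecting the worst-off agent forces a ratio above the $\ln\Delta+O(1)$ achievable for minPC. Exact thresholds for small $\omega$ are also open. Finally, our arguments rely on coalitions being cliques, and they do not address the questions of [9] about Friends Appreciation.
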